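# AI-Assisted Classification under Arbitrary Priors and Partial Correlation Awareness

Claude

*Autonomous unpublished manuscript*

## Abstract

Should an AI be withheld, shown to a worker, or left to decide alone when one class is rarer than the other? Kong et al. (2026) answer with a phase diagram for a worker who fully neglects correlation, under a symmetric or sufficiently balanced prior. We remove both restrictions. For every level of correlation awareness and trust, the team beats both of its members exactly when the absolute prior log-odds $L$ lies below one critical value. We determine in closed form when that value is zero and when it is infinite. We then ask when a growing AI capability passes through impairment, complementarity and automation in that order. Under correlation neglect with trust below $2$, it does so at every overlap if and only if $L^2\le 2\tau_H$, where $\tau_H$ is the human's capability. Past this threshold a weak AI can help while a stronger one hurts, and five successive phases can occur. The order also survives moderate imbalance under partial awareness, but for a fully aware worker who undertrusts the AI it fails at every asymmetric prior.

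## 1 Introduction

Human-AI teams often do worse than their better member [1]. One documented cause is that people treat overlapping sources as independent and misjudge the weight each deserves [2, 3]. In applications such as diagnosis, the two classes are also far from equally likely. This matters because a worker who double-counts evidence moves too far from the base rate. With equally likely classes the scale of her update does not affect her decision. Otherwise it does.

We study this effect in the model of Kong et al. [4], where a worker with correlation awareness $\alpha$ and trust $\beta$ combines her evidence with an AI's. Their main result, Theorem 3.2 of [4], treats $\alpha=0$ and the symmetric prior. It gives capability thresholds that separate impairment, complementarity and automation. Their Theorem F.4 keeps $\alpha=0$ and extends this structure to $\beta\ne1/2$ and prior log-odds below a sufficient bound. The bound is not displayed, and the proof is given as a sketch.

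Our first result covers every worker and every prior (Theorem 3.1). The complementarity region shrinks monotonically as the prior becomes less balanced. We give closed forms for the largest region and for the part that survives at all priors.

Our second set of results concerns the order of the regions. Under correlation neglect, we prove the threshold structure whenever $L^2\le\min\{2,4/\beta\}\,\tau_H$. For every $\beta<2$ this condition is also necessary (Theorem 3.2). We extend the ordering to partial awareness and show that it breaks at full awareness (Theorem 3.3). We also show that complementarity can return after automation has set in (Proposition 3.4).

Besides [4], the closest work is [5], which introduced the overlap model and obtained the three regimes for a Gaussian state under quadratic loss. Other conditions for complementarity concern confidence sharing and aggregation [6, 7, 8] or patterns of reliance [9]. It is known that miscalibration and overreaction can make information harmful [10, 11]. Ferrer and Ramos [12] show numerically that a weaker calibrated classifier can overtake a miscalibrated one at extreme operating points. We prove that this crossing is unique in the Gaussian model, by a variation-diminishing argument in the spirit of Karlin [13]. Section 2 states the model, Section 3 gives the results, and the appendices contain the proofs.

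## 2 Model

The model is that of [4, Section 2 and Appendix F]. A state $Y\in\{0,1\}$ has prior $\pi=P(Y=1)\in(0,1)$. Put $\ell_{\rm prior}=\log\frac{\pi}{1-\pi}$ and call $L=|\ell_{\rm prior}|$ the *imbalance*. The log-likelihood ratios of the human and the AI satisfy

$$
\begin{pmatrix}\ell_H\\ \ell_A\end{pmatrix}\Big|\,Y\sim\mathcal N\left((2Y-1)\begin{pmatrix}\tau_H\\ \tau_A\end{pmatrix},\begin{pmatrix}2\tau_H&2\lambda\tau_A\\2\lambda\tau_A&2\tau_A\end{pmatrix}\right).
$$

Here $\tau_H,\tau_A>0$ are the *capabilities* and $\lambda\in[0,1]$ is the *overlap*. Given $\tau_H$, a *deployment* is a pair $(\tau_A,\lambda)$ with $\lambda\tau_A\le\tau_H$.

### 2.1 The Worker's Decision Rule

A worker has awareness $\alpha\in[0,1]$ and trust $\beta>0$. Her perceived overlap is $\mu=\alpha\lambda$. She answers $1$ when $\ell_{\rm prior}+w_H\ell_H+w_A\ell_A>0$, where

$$
w_H=\frac{\tau_H-\mu\tau_A}{\tau_H-\mu^2\tau_A},\qquad w_A=\beta\,\frac{\tau_H(1-\mu)}{\tau_H-\mu^2\tau_A}.
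$$

We exclude the point $\alpha=\lambda=1$, $\tau_A=\tau_H$, where the weights are undefined. *Correlation neglect* is the case $\alpha=0$. Acting alone, the human uses the sign of $\ell_{\rm prior}+\ell_H$, and the AI uses the sign of $\ell_{\rm prior}+\ell_A$.

### 2.2 Three Regions

Let $\mathcal A_{HA},\mathcal A_H,\mathcal A_{AI}$ be the accuracies of the team, the human and the AI. A deployment is in *complementarity* (C) if $\mathcal A_{HA}>\max\{\mathcal A_H,\mathcal A_{AI}\}$. Otherwise it is in *impairment* (I) if $\tau_A<\tau_H$ and in *automation* (A) if $\tau_A\ge\tau_H$. Ties are thus assigned to the single agent.

Call the diagram *ordered* if, for every $\lambda$, the set of $\tau_A$ in complementarity is empty or is an interval containing $\tau_H$. Equivalently, the regions that occur appear in the order I, C, A as $\tau_A$ grows.

## 3 Analysis

### 3.1 Performance Objective

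Given $Y$, the statistic $w_H\ell_H+w_A\ell_A$ is Gaussian with mean $(2Y-1)m$ and variance $2v$, where

$$
m=w_H\tau_H+w_A\tau_A>0,\qquad v=w_H^2\tau_H+w_A^2\tau_A+2w_Hw_A\lambda\tau_A>0 .
$$

Let $\Phi$ and $\phi$ be the standard normal distribution function and density. Then $\mathcal A_{HA}=F(m,v)/(2\cosh(L/2))$, where

$$
F(m,v)=e^{L/2}\,\Phi\Big(\frac{m+L}{\sqrt{2v}}\Big)+e^{-L/2}\,\Phi\Big(\frac{m-L}{\sqrt{2v}}\Big).
$$

A single agent of capability $\tau$ corresponds to $F(\tau,\tau)$. The true log-likelihood ratio of the worker's statistic is $m/v$ times that statistic, so she overreacts exactly when $v>m$.

### 3.2 Phase Diagram

**Theorem 3.1 (Phase diagram for every worker and prior).** *Fix $\alpha\in[0,1]$, $\beta>0$ and a deployment. Put $\theta=\max\{\tau_H,\tau_A\}$ and $b=\beta(1-\mu)$.*

*(a) There is $L^*\in[0,\infty]$ such that complementarity holds if and only if $L<L^*$. When $0<L^*<\infty$, it is the only positive $L$ solving $F(m,v)=F(\theta,\theta)$.*

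*(b) $L^*>0$ if and only if $\lambda<1$ and $\tau^0_{\rm aug}<\tau_A<\tau^0_{\rm auto}$, where*

$$
\tau^0_{\rm aug}=\begin{cases}\dfrac{b-2(1-\lambda)}{b-2\mu(1-\lambda)}\,\tau_H&\text{if } b>2(1-\lambda),\\[2mm] 0&\text{otherwise,}\end{cases}
$$

$$
\tau^0_{\rm auto}=\frac{2\tau_H}{1+\mu-2b+\sqrt{(1+\mu-2b)^2+8b\lambda-4\mu}} .
$$

*Division by zero gives $\infty$. For $\lambda<1$ we have $\tau^0_{\rm aug}<\tau_H<\tau^0_{\rm auto}\le\tau_H/\lambda$.*

*(c) $L^*=\infty$ if and only if $\theta\le v\le m$ and $m>\theta$.*

Taking $\alpha=0$ and $L=0$ recovers the thresholds of [4, Theorem 3.2]. Proposition F.2 of [4] compares each prior with the symmetric one when $\alpha=0$. Part (a) compares the complementarity regions of any two priors, for any worker.

**Insight 1: Imbalance halves the overlap that is safe.** Let $\alpha=0$. At the symmetric prior, impairment requires $\lambda>1-\beta/2$. But the worker overreacts as soon as $\lambda>(1-\beta)/2$, which is less than half of $1-\beta/2$. By (4) below, a sufficiently unbalanced prior then makes her worse than always guessing the likelier class. By (c), complementarity holds at all priors exactly when

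$$
\beta+2\lambda\le1\quad\text{and}\quad \big(1-\beta(\beta+2\lambda)\big)\tau_A\le\tau_H ,
$$

with at least one inequality strict.

### 3.3 Order of the Regions

**Theorem 3.2 (Sharp range of priors under correlation neglect).** *Fix $\alpha=0$ and put $\lambda_{\rm low}=1-\beta/2$.*

*(a) Suppose $L^2\le\min\{2,4/\beta\}\,\tau_H$. There is $\lambda_{\rm high}\in(\max\{0,\lambda_{\rm low}\},1]$, equal to $1$ exactly when $L=0$, with the following properties.*

- *Low overlap ($\lambda\le\lambda_{\rm low}$): complementarity for $\tau_A<\tau_{\rm auto}(\lambda)$, and automation otherwise.*
- *Moderate overlap ($\lambda_{\rm low}<\lambda<\lambda_{\rm high}$): impairment for $\tau_A\le\tau_{\rm aug}(\lambda)$, automation for $\tau_A\ge\tau_{\rm auto}(\lambda)$, and complementarity in between.*
- *High overlap ($\lambda\ge\lambda_{\rm high}$): impairment for $\tau_A<\tau_H$, and automation otherwise.*

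*The thresholds satisfy $0<\tau_{\rm aug}<\tau_H<\tau_{\rm auto}\le\infty$. The first is strictly increasing in $\lambda$. The second is strictly decreasing, and finite for $\lambda>0$.*

*(b) Suppose $\beta<2$ and $L^2>2\tau_H$. For every $\lambda$ slightly below $\lambda_{\rm low}$, all sufficiently weak AIs give complementarity, while some stronger AI gives $\mathcal A_{HA}<\mathcal A_H$ with $\tau_A<\tau_H$.*

*In particular, for $\beta<2$ the diagram is ordered if and only if $L^2\le2\tau_H$.*

**Insight 2: The critical prior does not depend on trust below $2$.** For example, let $\tau_H=1$, so that the human is 76% accurate on balanced classes. For every $\beta<2$, the diagram is ordered exactly for priors between about $0.196$ and $0.804$.

**Theorem 3.3 (Partial and full awareness).**

*(a) For every $\alpha<1$ and $\beta>0$ there is $c(\alpha,\beta)>0$ such that, for all $\tau_H$, the diagram is ordered whenever $L^2\le c(\alpha,\beta)\,\tau_H$.*

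*(b) For $\alpha=1$ and $\beta\in(0,2)\setminus\{1\}$, the diagram is ordered if and only if $\pi=1/2$.*

**Insight 3: Full awareness does not prevent impairment.** By Theorem 3.1(b), the worker in part (b) has no impairment region at the symmetric prior when $\lambda<1$. The proof shows that any imbalance creates one.

**Proposition 3.4 (Correlation neglect at arbitrary priors).** *Fix $\alpha=0$.*

*(a) For every prior and every $\lambda$, the set of $\tau_A$ in impairment is an interval, possibly empty.*

*(b) If $\beta+2\lambda\le1$, then for every prior there is $\tau_{\rm auto}\in(\tau_H,\infty]$ such that complementarity holds exactly for $\tau_A<\tau_{\rm auto}$.*

*(c) Let $\tau_H=1/2$, $\beta=6/5$ and $L=5$, a base rate of about 0.7%. For all small $\lambda>0$, there are five increasing values of $\tau_A$ that lie in C, I, A, C, A respectively.*

The **design implication** is that the rule "withhold a weak AI, assist with a moderate one, automate a strong one" depends on the base rate. It is valid in the ranges of Theorems 3.2(a) and 3.3(a). Outside them, improving the AI can turn helpful assistance into harmful assistance, and it can make a bypassed worker useful again.

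## 4 Conclusion

We characterized complementarity for every awareness, trust and prior in the model of [4]. For correlation neglect with $\beta<2$, we found the exact range of priors on which the regions keep their order. We do not determine the best range for $\beta\ge2$ or for $0<\alpha<1$. We also do not bound the number of automation intervals at very unbalanced priors.

## A Properties of the Accuracy Function

Throughout, write $h=\tau_H$, $a=\tau_A$ and $\eta=L^2/(2h)$.

### A.1 Derivatives and Tails

Define

$$
K(m,v)=\frac{\phi(0)}{\sqrt{2v}}\,e^{-(m^2+L^2)/(4v)},\qquad z=\frac L2\Big(1-\frac mv\Big).
$$

Then $e^{\pm L/2}\phi\big((m\pm L)/\sqrt{2v}\big)=\sqrt{2v}\,Ke^{\pm z}$. Differentiating $F$ gives

$$
F_m=2K\cosh z,\qquad F_v=-\frac Kv\,(m\cosh z+L\sinh z),\qquad F_{LL}-\tfrac14F=F_m+F_v. \tag{1}
$$

In particular $F_m+F_v=K$ when $m=v$, so

$$
F(\theta,\theta)=e^{L/2}+\int_0^\theta K(y,y)\,dy. \tag{2}
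$$

Here $e^{L/2}$ corresponds to always guessing the likelier class. Let $M(x)=\Phi(-x)/\phi(x)$. For $x>0$, the function $xM(x)=\int_0^\infty e^{-y-y^2/(2x^2)}dy$ increases strictly to $1$. For $L>m$,

$$
F(m,v)-e^{L/2}=\sqrt{2v}\,K\Big[e^{-z}M\Big(\frac{L-m}{\sqrt{2v}}\Big)-e^{z}M\Big(\frac{L+m}{\sqrt{2v}}\Big)\Big]. \tag{3}
$$

The ratio of the first value of $M$ to the second is less than $(L+m)/(L-m)$. Hence

$$
L>m\ \text{ and }\ \tanh z\ge m/L\quad\Longrightarrow\quad F(m,v)<e^{L/2}. \tag{4}
$$

### A.2 The Tie Curve

To compare the team with a single agent of capability $\theta>0$, put

$$
\rho=\frac m{\sqrt{\theta v}},\qquad s=\sqrt{\frac\theta v},\qquad \epsilon=\frac{L^2}{2\theta},\qquad \psi=\frac L\theta\tanh z,
$$

$$
W=\frac{K(m,v)\cosh z}{s\,K(\theta,\theta)}=e^{-\theta(\rho^2-1)/4-\epsilon(s^2-1)/2}\cosh z .
$$

Then $z=\frac L2(1-\rho s)$, so $|\psi|\le\epsilon|1-\rho s|$. Substituting $m=\theta\rho/s$ and $v=\theta/s^2$ into (1) gives

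$$
dF=\theta K(\theta,\theta)\,W\Big[(\rho-s\psi)\frac{d\theta}\theta+2\,d\rho+2\psi\,ds\Big]. \tag{5}
$$

For fixed $\theta$ and $s$, $F$ increases from $0$ to $2\cosh(L/2)$ as $\rho$ runs over $\mathbb R$. The equation $F(m,v)=F(\theta,\theta)$ therefore defines a smooth *tie curve* $\rho=\rho_*(s)$ for $s>0$, with $\rho_*(1)=1$. The team beats the agent exactly when $\rho>\rho_*(s)$.

**Lemma A.1.** *The following hold on the tie curve.*

*(i) $1-\rho s$ has the sign of $1-s$. Also $\rho\ge1$, strictly if $L>0$ and $s\ne1$. If $L=0$, then $\rho\equiv1$.*

*(ii) If $s\ge1$, then $\psi\le0$ and $W(\rho-s\psi)\le\rho^2$.*

*(iii) If $s\le1$, then $0\le\psi\le\epsilon(1-s)$, $\ \rho-1\le\epsilon(1-s)^2/2$, and $W(2-\rho-s\psi)\le1$.*

*(iv) Let $\epsilon\le1$ and let $s$ lie in a fixed compact subset of $(0,\infty)$. With constants depending only on that set,*

$$
\rho-1=O(\epsilon(1-s)^2),\qquad \psi=O(\epsilon|1-s|),\qquad 1/W=2-\rho-s\psi+O(\epsilon^2).
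$$

The inequality $\rho\ge1$ is a form of the Neyman-Pearson lemma and also underlies [4, Proposition F.2].

*Proof.* Primes denote derivatives in $s$ along the curve. By (5), $\rho'=-\psi$. Hence

$$
z'=-\tfrac L2(\rho-s\psi),\qquad (\log W)'=-\epsilon s\operatorname{sech}^2z,\qquad \psi'=-\epsilon(\rho-s\psi)\operatorname{sech}^2z .
$$

With $\omega=\epsilon W\operatorname{sech}^2z\ge0$, we get $W'=-s\omega$ and $(W\psi)'=-\rho\omega$. Therefore

$$
\big[\rho^2-W(\rho-s\psi)\big]'=-2\psi(\rho-W),\qquad \big[W(2-\rho-s\psi)\big]'=2s\omega(\rho-1). \tag{6}
$$

At $s=1$ we have $\rho=W=1$ and $\psi=0$.

(i) At any zero of $1-\rho s$ we have $\psi=0$, so its derivative there is $-1/s<0$. Thus $s=1$ is its only zero, and it has the stated sign. The claims on $\rho$ follow from $\rho'=-\psi$.

(ii) Here $\psi\le0$ by (i), and $W\le1\le\rho$. Integrate the first identity in (6) from $1$ to $s$.

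(iii) By (i), $0\le\psi\le\epsilon(1-\rho s)\le\epsilon(1-s)$. Integrating gives the bound on $\rho$. The last bound follows from the second identity in (6).

(iv) We have $|\rho'|=|\psi|\le\epsilon\big(|1-s|+s(\rho-1)\big)$, so Grönwall's inequality gives the first two estimates. Also $\log W=O(\epsilon)$. The second derivative in (6) is then $O(\epsilon^2)$, which gives the third. ∎

### A.3 Varying the AI's Capability

Expanding the definitions of $m$ and $v$ gives

$$
m^2-hv=w_Aa\,\big[2w_Hh(1-\lambda)-w_A(h-a)\big], \tag{7}
$$

$$
m^2-av=w_H\,\big[2w_Aa(h-\lambda a)-w_Hh(a-h)\big]. \tag{8}
$$

Fix all parameters except $a$, and put

$$
B(a)=F(m,v)-F(h,h),\qquad D(a)=F(m,v)-F(a,a).
$$

By (2), complementarity means $B(a)>0$ when $a\le h$, and $D(a)>0$ when $a\ge h$. Note that $B(0)=0$ and $B(h)=D(h)$.

Taking $\theta=h$ in (5) shows that $B'$ has the sign of $\partial_a\rho+\psi\,\partial_as$. Now take $\theta=a$ and let a dot denote $a\,\partial_a$. By (2) and (5), $D'$ has the sign of $WX-1$, where

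$$
X=\rho-s\psi+2\dot\rho+2\psi\dot s. \tag{9}
$$

We use the following elementary *crossing principle*. If a $C^1$ function on an interval has negative derivative at each of its zeros, then it has at most one zero, and it is positive before that zero and negative after it. The same holds with signs reversed. Consequently, the diagram is ordered if, for every $\lambda$, we have $B'>0$ at all zeros of $B$ in $(0,h]$ and $D'<0$ at all feasible zeros of $D$ with $a\ge h$.

## B Proofs for Section 3

### B.1 Proof of Theorem 3.1

The quantities $m,v,\theta$ do not depend on the prior. Put $\Delta(L)=F(m,v)-F(\theta,\theta)$.

*Step 1: The extreme cases.* If $m^2\le\theta v$, then $\rho\le1$, and Lemma A.1(i) gives $\Delta\le0$ for all $L$. So $L^*=0$.

If $\theta\le v\le m$ and $m>\theta$, then (1) and (2) give $F(m,v)\ge F(v,v)\ge F(\theta,\theta)$, with at least one inequality strict. So $L^*=\infty$.

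In the remaining case, $m^2>\theta v$ and either $v>m$ or $v<\theta$. In particular $m\ne v$ and $\Delta(0)>0$. Steps 2–4 show that $\Delta$ then has exactly one positive zero and is negative after it.

*Step 2: Large imbalance.* By (3), $|F(m,v)-e^{L/2}|\le e^{-L^2/(4v)+O(L)}$ as $L\to\infty$. The analogous bound holds for $F(\theta,\theta)$, so $\Delta\to0$.

If $v>m$, then $z\to\infty$, so (2) and (4) give $\Delta<0$ for large $L$. If $v<\theta$, pick $\theta'\in(v,\theta)$. By (2), $F(\theta,\theta)-e^{L/2}\ge c\,e^{-L^2/(4\theta')}$ for some $c>0$. Again $\Delta<0$ for large $L$.

*Step 3: Log-concavity.* Put $\kappa=(1-m/v)/2\ne0$. By (1),

$$
\Delta''-\tfrac14\Delta=K(\theta,\theta)\,(Q-1),\qquad Q=c\,e^{\gamma L^2}J, \tag{10}
$$

where $c>0$ and $\gamma$ do not depend on $L$, and

$$
J=\cosh(\kappa L)\Big[2-\frac mv-\frac{T(\kappa^2L^2)}{\kappa v}\Big],\qquad T(x)=\sqrt x\tanh\sqrt x .
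$$

The partial fraction expansion of $\tanh$ gives $T(x)=\sum_n 2x/(x+c_n)$ with all $c_n>0$. Thus $T$ is increasing on $(0,\infty)$ and is nonreal at nonreal $x$. Also, $\cosh\sqrt x$ has only real zeros.

As a function of $y=L^2$, $J$ is entire of order at most $1/2$, and by the above it has only real zeros. Hadamard's factorization theorem gives $J=Cy^j\prod_n(1-y/y_n)$ with real $y_n$. Hence $\log|J|$ is concave in $y$ between zeros.

Since $T$ is increasing, $\{y>0:J>0\}$ is an interval, and $\log Q$ is concave in $y$ on it. It follows that there are no $0<L_1<L_2<L_3$ with

$$
Q(L_1)\ge1,\qquad Q(L_2)\le1,\qquad Q(L_3)>1. \tag{11}
$$

*Step 4: A single zero.* Let $L^*$ be the first positive zero of $\Delta$. Suppose $\Delta(\bar L)\ge0$ for some $\bar L>L^*$. Using Step 2, choose three points.

- $\Delta$ attains its minimum over $[0,\bar L]$ at some $L_1\in[L^*,\bar L)$. Take $L_1=L^*$ if the minimum is zero.
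- It attains its maximum over $[L_1,\infty)$ at some $L_2>L_1$. Take $L_2=\bar L$ if the maximum is zero.
- It attains a negative minimum over $[L_2,\infty)$ at some $L_3>L_2$.

These are interior extrema with $\Delta(L_1)\le0\le\Delta(L_2)$ and $\Delta(L_3)<0$. So (10) yields (11), a contradiction. This proves (a) and (c), and shows that $L^*>0$ exactly when $m^2>\theta v$.

*Step 5: Closed forms.* If $\lambda=1$, then $a\le h$, and (7) gives $m^2\le hv$. Now let $\lambda<1$.

For $x=a/h\le1$, the sign of (7) is that of $2(1-\lambda)(1-\mu x)-b(1-x)$. This is affine in $x$ and positive at $x=1$. On $(0,1]$ it is therefore positive exactly for $x>\tau^0_{\rm aug}/h$.

For $\xi=h/a\in[\lambda,1]$, the bracket in (8) has the sign of

$$
q(\xi)=\xi^2+(2b-1-\mu)\xi-(2b\lambda-\mu).
$$

We have $q(1)=2b(1-\lambda)>0$ and $q(\lambda)=-(1-\lambda)(\lambda-\mu)\le0$. So the larger root $\xi_+$ lies in $[\lambda,1)$, and on $[\lambda,1]$ we have $q>0$ exactly for $\xi>\xi_+$. For such $\xi$ we also have $w_H>0$. The quadratic formula gives $h/\xi_+=\tau^0_{\rm auto}$. ∎

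### B.2 Two Lemmas for Correlation Neglect

Let $\alpha=0$ and $k=\beta+2\lambda$. Then $m=h+\beta a$ and $v=h+\beta ka$. These formulas define $B$ and $D$ for all $a>0$, and neither lemma requires $\lambda a\le h$.

**Lemma B.1 (Comparison with the human).** *$B'$ has the sign of*

$$
G(a)=(2-k)h+k\beta a-kL\tanh z,\qquad z=\frac{L(k-1)\beta a}{2(h+k\beta a)},
$$

*and $G(0)=(2-k)h$, $G'(0)=k\beta\,(1-\eta(k-1))$. The set $\{a>0:B(a)\le0\}$ is an interval. It is empty if $k\le1$, or if $k\le2$ and $\eta\le1$. If $k>2$, it equals $(0,a_*]$ for some $a_*\in(0,\infty)$.*

*Proof.* By (1), $B'=\beta(F_m+kF_v)=\beta K\cosh(z)\,G/v$. If $k\le1$, then $z\le0$, so $G>0$.

Let $k>1$. If $L=0$, then $G$ is affine with positive slope. If $L>0$, then $z$ is nonnegative, increasing and strictly concave in $a$, so $G$ is strictly convex. In both cases $G$ has at most two zeros and is negative on a bounded interval, possibly empty. So $B$ rises, falls and rises, and the first two stages may be absent. Since $B(0)=0$, the set in question is an interval.

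If $k\le2$ and $\eta\le1$, then $G(0)\ge0$ and $G'(0)\ge0$, so $G>0$ on $(0,\infty)$. If $k>2$, then $G(0)<0$, so $B$ falls and then rises. Its limit is positive, because the team's accuracy tends to $1$. ∎

**Lemma B.2 (Comparison with the AI).** *Suppose $k\le1$ or $\eta\le\min\{1,2/\beta\}$. If $a\ge h$ and $D(a)=0$, then $D'(a)<0$.*

*Proof.* Take $\theta=a$ and $\xi=h/a\le1$. The point $(s,\rho)$ lies on the tie curve, and

$$
\epsilon=\eta\xi,\qquad \rho/s=\beta+\xi,\qquad s^{-2}=\beta k+\xi .
$$

Since $\dot\xi=-\xi$, we get $\dot s=\xi s^3/2$ and $\dot\rho=-\xi s+\rho\xi s^2/2$. Thus (9) becomes

$$
X=\rho-s\psi-\xi s\,\big[2-s(\rho+s\psi)\big]. \tag{12}
$$

We must show $WX<1$.

*Case $k\le1$.* Here $u:=\rho s=m/v\ge1$, so $s\ge1$ by Lemma A.1(i). Put

$$
Z=1+\xi s^2-2\xi s/\rho=2\beta s/\rho-\beta ks^2 .
$$

Then $X=\rho Z-s\psi(1-\xi s^2)$. Since $\rho s\ge1$, we have $Z\ge1-\xi s^2=\beta ks^2>0$. Lemma A.1(ii) now gives

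$$
WX\le W(\rho-s\psi)Z\le\rho^2Z=1-(1-\beta u)^2-2\beta\lambda u^2 .
$$

The right side is below $1$ unless $\lambda=0$ and $\beta m=v$. That would force $\beta=1$ and $m=v=h+a$. Then $D(a)>0$ by (2), contrary to assumption.

*Case $k>1$.* Here $\rho s<1$, so $s<1$. Lemma A.1(iii) gives $1/W\ge2-\rho-s\psi$. By (12), it therefore suffices to show

$$
2(\rho-1)<\xi s\,\big[2-s(\rho+s\psi)\big].
$$

The same lemma gives $2(\rho-1)\le\eta\xi(1-s)^2$ and $\rho+s\psi\le1+\epsilon(1-s^2)/2\le3/2$. So it is enough that $\eta(1-s)^2<s(2-3s/2)$. With $y=1/s-1>0$, this reads

$$
\eta y^2<2y+\tfrac12 .
$$

Finally, $1/s\le\rho/s=\beta+\xi\le\beta+1$. Hence $\eta y\le\eta\beta\le2$, and the inequality holds. ∎

### B.3 Proof of Theorem 3.2

In Steps 1–3, the hypothesis reads $\eta\le\min\{1,2/\beta\}$.

*Step 1: Team accuracy strictly decreases in $\lambda$.* Raising $\lambda$ raises $v$ and leaves $m$ fixed. By (1), it suffices to show $m+L\tanh z>0$. This is clear if $z\ge0$. If $z<0$, then $v\ge h$ gives $L|\tanh z|\le\eta h(m-v)/v<m$.

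*Step 2: The overlap $\lambda_{\rm high}$.* We claim that $B(h)>0$ at $\lambda=\max\{0,\lambda_{\rm low}\}$. For $\beta\le2$, this is Lemma B.1 with $k=2$.

For $\beta>2$, take $\lambda=0$ and $a=\theta=h$. Then $s=(1+\beta^2)^{-1/2}$ and $\rho=s+\sqrt{1-s^2}\ge1+s(1-s)$. Since $(1-s)/s<\beta$, we have $\eta(1-s)/s<2$. Lemma A.1(iii) gives $\rho>1+\eta(1-s)^2/2\ge\rho_*(s)$, which proves the claim.

At $\lambda=1$ and $a=h$, we have $\rho=1$ and $s=1/(1+\beta)$. By Lemma A.1(i), $B(h)\le0$, with equality exactly when $L=0$. By Step 1, $B(h)$ vanishes at a unique $\lambda_{\rm high}\in(\max\{0,\lambda_{\rm low}\},1]$, and $\lambda_{\rm high}=1$ exactly when $L=0$.

*Step 3: Region partitioning.* Suppose $\lambda\ge\lambda_{\rm high}$. Then $k>2$ and $B(h)=D(h)\le0$. Lemma B.1 gives $B\le0$ on $(0,h]$. Lemma B.2 and the crossing principle give $D<0$ on $(h,\infty)$.

Suppose $\lambda<\lambda_{\rm high}$, so that $B(h)=D(h)>0$. By Lemma B.1, impairment is absent if $\lambda\le\lambda_{\rm low}$. Otherwise it occupies $(0,\tau_{\rm aug}]$ with $0<\tau_{\rm aug}<h$. By Lemma B.2, for $a\ge h$ we have $D(a)>0$ exactly below some $\tau_{\rm auto}\in(h,\infty]$. Theorem 3.1(b) gives $\tau_{\rm auto}\le h/\lambda$ for $\lambda>0$.

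By Step 1, a tie at overlap $\lambda$ becomes a strict loss at any larger overlap. This gives the strict monotonicity of both thresholds and completes (a).

*Step 4: Sharpness.* Let $\beta<2$ and $\eta>1$. At $\lambda=\lambda_{\rm low}>0$ we have $k=2$, so $G(0)=0$ and $G'(0)=2\beta(1-\eta)<0$. Hence $B(a_0)<0$ for some $a_0\in(0,h)$. By continuity, this persists for all slightly smaller $\lambda$. For those $\lambda$ we have $G(0)>0$, so $B(a)>0$ for all small $a>0$. This proves (b). ∎

### B.4 Proof of Theorem 3.3

For (a), let $\eta\le1$. All constants below depend only on $\alpha<1$ and $\beta$. We verify the two crossing conditions of Section A.3 for small $\eta$.

*Step 1: Ties with the human.* Take $\theta=h$ and $x=a/h\in(0,1]$. Since $\alpha<1$, the quantities $w_H,w_A,s$ are smooth and positive functions of $(x,\lambda)\in[0,1]^2$. Also $s=1$ at $x=0$. By (7),

$$
\rho^2-1=xpN,\qquad p=s^2w_Hw_A,\qquad N=2(1-\lambda)-\beta(1-\mu)\frac{1-x}{1-\mu x}.
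$$

Moreover $\partial_xN=\beta(1-\mu)^2/(1-\mu x)^2\ge\beta(1-\alpha)^2$.

At a tie, Lemma A.1(iv) with $\epsilon=\eta$ gives $\rho-1=O(\eta x^2)$ and $\psi=O(\eta x)$. Hence $N=O(\eta x)$, and

$$
\partial_x\rho+\psi\,\partial_xs=\frac{xp\,\partial_xN}{2\rho}+O(\eta x).
$$

This is positive for small $\eta$, so $B'>0$.

*Step 2: Ties with the AI.* Take $\theta=a$, $\xi=h/a\in(0,1]$ and $\chi=\lambda a/h\in[0,1]$. Then

$$
w_H=\frac{1-\alpha\chi}{1-\alpha^2\xi\chi^2},\qquad w_A=\frac{\beta(1-\alpha\xi\chi)}{1-\alpha^2\xi\chi^2},\qquad s^{-2}=w_H^2\xi+w_A^2+2w_Hw_A\xi\chi .
$$

These are smooth and positive on $[0,1]^2$. The dot acts as $-\xi\partial_\xi+\chi\partial_\chi$, so the dot of any smooth function on this square is $O(\xi+\chi)$. By (8),

$$
\rho^2-1=\xi pN,\qquad\text{where now}\quad p=s^2w_H^2,\quad N=2\beta(1-\mu)\frac{1-\chi}{1-\alpha\chi}-1+\xi .
$$

Since $\mu$ does not depend on $a$, there is $c>0$ with

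$$
\dot N=-\frac{2\beta(1-\mu)(1-\alpha)\chi}{(1-\alpha\chi)^2}-\xi\le-c(\xi+\chi).
$$

At a tie, Lemma A.1(iv) with $\epsilon=\eta\xi$ gives $\rho-1=O(\eta\xi)$ and $\psi=O(\eta\xi)$. Hence $N=O(\eta)$. Differentiating $\rho^2-1=\xi pN$ gives $2\rho\dot\rho=-(\rho^2-1)+\xi p\dot N+\xi\dot pN$. Combining this with (9) and the estimate for $1/W$ yields

$$
\begin{aligned}
X-\frac1W&=\frac{(\rho-1)^2+\xi p\dot N+\xi\dot pN}{\rho}+2\psi\dot s+O(\eta^2\xi^2)\\
&=\frac{\xi p\dot N}\rho+O\big(\eta\,\xi(\xi+\chi)\big).
\end{aligned}
$$

This is negative for small $\eta$, so $D'<0$. Part (a) follows.

*Step 3: Full awareness.* Let $\alpha=1$ and $\beta\in(0,2)\setminus\{1\}$. At $L=0$ the diagram is ordered by Theorem 3.1(b).

Let $L>0$. At $a=\theta=h$, the weights are $1/(1+\lambda)$ and $\beta/(1+\lambda)$. As $\lambda\uparrow1$, we get $\rho\to1$ and $s\to2/(1+\beta)\ne1$. Lemma A.1(i) and continuity give $B(h)<0$ for $\lambda<1$ close to $1$. On the other hand, (1) and (7) give

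$$
B'(0)=K(h,h)\,(2m'-v')\big|_{a=0}=K(h,h)\,\beta(2-\beta)(1-\lambda)^2>0 .
$$

So complementarity holds for small $a$ and fails near $a=h$. The diagram is not ordered. ∎

### B.5 Proof of Proposition 3.4

Part (a) follows from Lemma B.1. For (b), Lemma B.1 gives $B>0$ on $(0,h]$, and Lemma B.2 with the crossing principle handles $a\ge h$.

For (c), first take $\lambda=0$. Since $k=6/5<2$, Lemma B.1 gives complementarity for small $a$.

At $a=h=1/2$, we have $m=1.1$, $v=1.22$ and $z=15/61$. Then $\tanh z\ge z-z^3/3>0.24>m/L$. By (2) and (4), the team is strictly worse than both agents at $a=h$. By continuity, there is impairment just below $h$ and automation just above it.

Now let $a\to\infty$ and take $\theta=a$. Since $xM(x)\to1$,

$$
2\cosh(L/2)-F(m,v)\sim\frac{4v}m\,K(m,v)\cosh z,
$$

and the same formula applies to $(a,a)$. The ratio of the team's error to the AI's is therefore asymptotic to $W/\rho$. We have $\rho\to1$, $s\to1/\beta$, $\epsilon\to0$, and $a(\rho^2-1)\to(2\beta-1)h/\beta^2$. So the ratio tends to

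$$
e^{-(2\beta-1)h/(4\beta^2)}\cosh\frac{L(\beta-1)}{2\beta}=e^{-35/288}\cosh\frac5{12}\le e^{-10/288}<1,
$$

where we used $\cosh t\le e^{t^2/2}$. Hence complementarity holds again for large $a$.

We have found four increasing capabilities in C, I, A, C, each determined by strict inequalities. They keep their phases for all small $\lambda>0$. For such $\lambda$, the capability $a=h/\lambda$ is larger than all four, and it lies in automation by Theorem 3.1(b). ∎
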